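# Superpolynomial Lower Bounds for Cyclic Block Optimal Ascent in Fixed Rank

Claude

*Autonomous unpublished manuscript*

**Abstract**

Block Optimal Ascent (BOA) maximizes a convex quadratic function over a product of $m$ balls by solving exactly for one block at a time. We ask how fast it is when the blocks are scalar and the objective has fixed rank $r$, a case whose global maximum is computable in polynomial time. We construct instances of rank at most 18 on which cyclic BOA, started at the origin, changes a sign in each of at least $2^{\sqrt m/12}$ sweeps. The lower bound persists on an open set of data for any block sizes. In contrast, for scalar blocks and any start in $\{-1,0,1\}^m$, greedy BOA reaches an exact block-wise optimum in $O(m^{r+2})$ steps, and randomized BOA does so in $O(m^{r+3})$ expected steps. These exponents are optimal up to an additive constant: for some instances and starting points, every block selection rule needs $(m/(4r))^{r-1}$ steps.

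## 1 Introduction

We study the problem

$$\max\ F(x)=\Big\|\sum_{i=1}^m A_ix_i\Big\|^2\qquad \text{s.t.}\quad \|x_i\|\le 1,\quad i=1,\dots,m, \tag{PN}$$

where $x_i\in\mathbb R^{n_i}$. The *rank* of an instance is the rank of $[A_1,\dots,A_m]$.

Shtern and Ben-Tal [14] proposed to treat (PN) by *Block Optimal Ascent* (BOA), in which each step maximizes $F$ globally over one block. The block is chosen cyclically (CBOA), greedily (GBOA) or at random (RBOA). They establish sublinear rates for GBOA and RBOA. They give no rate for CBOA, although it is their basic method and the one used in their best performing algorithm. They also point out that in their application to robust estimation the rank stays constant while $m$ grows. It is therefore natural to ask whether fixed rank improves the guarantees for BOA, and whether the cyclic version shares the improvement.

Scalar blocks ($n_i=1$) are the most favorable test of this question. BOA then becomes single-flip local search, and in fixed rank even the global maximum can be found in polynomial time [1]. This case is also $L_1$-norm principal component analysis, for which Markopoulos et al. [7] observed that their flipping method never needed more than $m$ flips in experiments.

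Without a bound on the rank, local search for binary quadratic problems is known to be slow. The problem is PLS-complete [13], and sequential updating can have exponential transients [3]. There are instances on which every improving sequence is exponentially long [11], even with bounded degree [8, 9] or bounded pathwidth [5]. In fixed dimension, exponential lower bounds are known for two $k$-means methods [6, 17], with the number of clusters growing with the input. For convex quadratic minimization, Sun and Ye [16] proved a polynomial gap between cyclic and randomized coordinate descent. We know of no earlier superpolynomial lower bound for (PN) in fixed rank.

In this paper we show that fixed rank separates the versions of BOA. For scalar blocks and rank $r$, GBOA and RBOA terminate after $m^{r+O(1)}$ steps (in expectation for RBOA), whatever the size of the data. No selection rule can lower the exponent below $r-1$. Our main result is that CBOA can need $2^{\Omega(\sqrt m)}$ sweeps in rank 18, from its prescribed start $x^0=0$ and with integer data of polynomial length. The upper bound explains why the known constructions cannot give this: in fixed rank a polynomially long improving sequence always exists. Our instances have to make the cyclic order miss all such sequences.

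The lower bounds concern exact termination, and for CBOA also the step-length stopping test of [14, Algorithm 2]. A test on the relative change of $F$ may stop much earlier. We make no claim about the SDP-based starting point of [14].

Several ingredients have precedents. Bounding iterations by counting cells of an arrangement is familiar from clustering [4]. The recursion in Section 3.2 follows the pattern of [8, 9, 17], in which each level reruns the previous one; here any number of reruns costs a single dimension. Section 4 uses a clock to drive a symmetric network, as in [10], and reads a list from the digits of a real number, as in [15]. Its clock moves through near ties, like the cycle in Powell's example [12].

**Paper organization.** Section 2 fixes notation and reduces the constructions to threshold networks. Section 3 treats the greedy and randomized versions. Section 4 proves the lower bound for the cyclic version. Section 5 summarizes the results.

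## 2 Scalar Blocks and Threshold Networks

For scalar blocks we write $A_i=a_i\in\mathbb R^r\setminus\{0\}$ and

$$s(x)=\sum_i x_ia_i,\qquad \psi_i(x)=\sum_{j\ne i}\langle a_i,a_j\rangle x_j .$$

A *block step* maximizes $F$ over $x_i\in[-1,1]$ and keeps $x_i$ if it is already optimal. It results in $x_i\in\{\pm1\}$, with $x_i=\operatorname{sign}\psi_i(x)$ whenever $\psi_i(x)\neq0$. A point is *block-wise optimal* if no block step changes it.

A *sweep* of CBOA performs the steps $1,\dots,m$ in order. GBOA performs a step of largest gain. RBOA draws the block uniformly from those other than the previous one.

A *network in $\mathbb R^d$* is a finite ordered set of units $e$, each with a vector $v_e\in\mathbb R^d$ and a threshold $\tau_e$. In a configuration $z$, each unit is on ($z_e=1$) or off ($z_e=0$), and has the *input*

$$\phi_e(z)=\sum_{f\ne e}\langle v_e,v_f\rangle z_f-\tau_e .$$

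A *visit* sets a unit on if its input is positive and off if its input is negative.

**Lemma 2.1.** *Let a network in $\mathbb R^d$ and a number $\delta>0$ be given.*

*(i) There is an instance of rank at most $d+1$, with one scalar block per unit and two further scalar blocks called anchors, with the following property. Whenever both anchors equal $1$ and $x_e=2z_e-1$ for all units, both anchors have $\psi>0$, and $|\psi_e(x)-2\phi_e(z)|<\delta$ for all units.*

*(ii) For any configuration $z^\circ$ there is such an instance of rank at most $d+2$, with the units in their given order, on which the first sweep of CBOA from $0$ ends at the point representing $z^\circ$ or at its negative.*

*Proof.* Put $x^\circ_e=2z^\circ_e-1$ and $h_e=\sum_{f\ne e}\langle v_e,v_f\rangle-2\tau_e$. Take $H>1+\max_e\big(|h_e|+\sum_{f\ne e}|\langle v_e,v_f\rangle|\big)$. For large $M$ define

$$a_{\rm first}=(0,2M,M),\qquad a_e=\Big(v_e,\frac{h_e}{4M},\frac{Hx_e^\circ}{M}\Big),\qquad a_{\rm last}=(0,2M,-M),$$

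in this order. If both anchors equal $1$, then $\psi_e=2\phi_e+O(M^{-2})$, and each anchor has $\psi=3M^2+O(1)$. Deleting the last coordinate only replaces $3M^2$ by $4M^2$ in these estimates, which proves (i).

For (ii), the symmetry $x\mapsto-x$ lets us assume that the first step sets the first anchor to $1$. When unit $e$ is reached,

$$\psi_e=Hx_e^\circ+\frac{h_e}2+\sum_{f<e}\langle v_e,v_f\rangle x_f+O(M^{-2}),$$

which has the sign of $x^\circ_e$. The last anchor then has $\psi=3M^2+O(1)$. □

## 3 Greedy and Randomized BOA

### 3.1 A Strongly Polynomial Bound in Fixed Rank

We use the classical fact that $m$ hyperplanes through the origin divide $\mathbb R^r$ into at most $2\sum_{j<r}\binom{m-1}{j}\le 2m^{r-1}$ open cells [2]. Call a block step *greedy* if its gain is positive and is the largest available.

**Theorem 3.1.** *Consider an instance with scalar blocks and rank at most $r$. Any sequence of block steps that starts in $\{-1,0,1\}^m$ contains at most $28m^{r+2}$ greedy steps.*

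*Proof.* Consider a greedy step from $x$ with gain $\delta$, and let $s=s(x)$. Choose a cell of the hyperplanes $a_j^\perp$ whose closure contains $s$. Its sign vector $\bar x$ satisfies $\bar x_j\langle a_j,s\rangle\ge0$ for all $j$. Put $\bar s=s(\bar x)$ and $W=\{j:x_j\neq\bar x_j\}$. For each $\bar x$, at most one greedy step has $W=\emptyset$, since the sequence never returns to a point it has left. Assume from now on that $W\ne\emptyset$.

For $j\in W$, the number $d_j=\bar x_j-x_j$ equals $\bar x_j$ or $2\bar x_j$. Changing $x_j$ to $\bar x_j$ gains $2d_j\langle a_j,s\rangle+d_j^2\|a_j\|^2$. Hence

$$\|a_j\|^2+|\langle a_j,s\rangle|\le\delta,\qquad j\in W. \tag{1}$$

Let $i$ maximize $\omega_j=\|a_j\|^2+|\langle a_j,\bar s\rangle|$ over $j\in W$, and label the step by $(\bar x,i)$. The number $\omega_i$ depends only on the label. With $\Delta=\bar s-s=\sum_{j\in W}d_ja_j$ we have

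$$0\le 2\langle s,\Delta\rangle+\|\Delta\|^2=F(\bar x)-F(x)=2\langle\bar s,\Delta\rangle-\|\Delta\|^2\le4m\omega_i .$$

By (1), we also have

$$\omega_i\le\|a_i\|^2+|\langle a_i,s\rangle|+2\sum_{j\in W}\|a_i\|\|a_j\|\le(2m+1)\delta .$$

Thus all steps with this label start at values in $[F(\bar x)-4m\omega_i,F(\bar x)]$, and each gains at least $\omega_i/(2m+1)$. Since $F$ never decreases, there are at most $4m(2m+1)+1$ of them. Each $\bar x$ therefore accounts for at most $1+m(8m^2+4m+1)\le14m^3$ greedy steps. □

**Corollary 3.2.** *Under the same assumptions, GBOA reaches a block-wise optimal point within $28m^{r+2}$ steps, and RBOA within $28m^{r+3}$ steps in expectation. If every sweep uses a fresh uniformly random order, the expected number of sweeps needed is at most $28m^{r+3}$.*

*Proof.* The first claim is immediate. At a point that is not block-wise optimal, the block just optimized offers no gain, so the next step of RBOA is greedy with probability at least $1/m$. The same probability bound holds for the first step of a sweep in random order. □

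### 3.2 A Lower Bound for Every Selection Rule

**Theorem 3.3.** *Let $r\ge2$, $N\ge1$ and $m=4N(r-1)+2$. There are an instance with $m$ scalar blocks and rank at most $r$, and a point in $\{\pm1\}^m$, from which every sequence of block steps reaching a block-wise optimal point makes at least $(N+1)^{r-1}\ge(m/(4r))^{r-1}$ sign changes.*

*Proof.* Call a visit that changes a unit a *move*. For each $d\ge1$ we construct a network in $\mathbb R^d$ with $4Nd$ units, and a vector $w$, such that:

* $\langle w,v_e\rangle>0$ for every unit;
* every maximal sequence of moves from the all-off configuration ends at the all-on configuration, has length at least $(N+1)^d$, and meets no zero input.

The theorem then follows from Lemma 2.1(i) with $d=r-1$ and small $\delta$.

For $d=1$, take $v_p=1$ and $\tau_p=p-3/2$ for $p=1,\dots,4N$, and $w=1$. The units can only turn on one after another.

Given the network for $d$, append a zero coordinate to its vectors and call its units *old*. Let $\lambda(z)=\sum_{e\text{ old}}z_e\langle w,v_e\rangle$. Denote its maximum by $\bar\lambda$, and put $\lambda_0=\min_e\langle w,v_e\rangle$. Choose $\rho>0$ such that $\phi_e(z)<\rho\langle w,v_e\rangle$ for all $e$ and $z$ in the old network. Define

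$$\Xi_p=0,\ 1,\ -\rho,\ -\rho-1\quad\text{for}\quad p\equiv0,1,2,3\pmod4,\qquad \xi_p=\Xi_p-\Xi_{p-1}.$$

Add new units $p=1,\dots,4N$ with vectors $(\xi_pw,\Lambda)$ and thresholds $\Lambda^2(p-1)+\xi_p\Xi_{p-1}\|w\|^2+\theta_p$, where

$$\theta_p=\begin{cases}\bar\lambda-\lambda_0/2,&p\equiv1,\\ -\lambda_0/2,&p\equiv3,\\ -1-(\rho+1)\bar\lambda,&p\text{ even}.\end{cases}$$

In *stage $p$* the new units that are on are exactly $1,\dots,p$. The input of an old unit is then shifted by $\Xi_p\langle w,v_e\rangle$. For large $\Lambda$, new units below $p$ have positive input and new units above $p+1$ have negative input.

New unit $p$ has input $\xi_p\lambda(z)-\theta_p$ in both stages $p-1$ and $p$. This input is never zero. For even $p$ it is always positive. For $p\equiv1$ it is positive exactly when all old units are on, and for $p\equiv3$ exactly when all are off. Every sequence of moves therefore proceeds as follows.

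* In a stage $p\equiv0$, the old network runs by its own rules from all-off to all-on. Only then can unit $p+1$ turn on.
* In a stage $p\equiv1$, the shift is positive, and the only move turns on unit $p+1$.
* In a stage $p\equiv2$, all old inputs are negative. The old units turn off, and then unit $p+1$ turns on.
* In a stage $p\equiv3$, the only move turns on unit $p+1$.

The old network runs $N+1$ times, and the final configuration is all-on. For the new vector $w$, take $(w,\kappa)$ with large $\kappa$. □

## 4 Cyclic BOA

**Theorem 4.1.** *For every $n\ge1$ there is an instance of (PN) with $m=96n^2+42n+2$ scalar blocks, rank at most $18$ and integer entries of $O(m)$ bits, on which CBOA started at $x^0=0$ changes a sign in each of at least $2^n\ge2^{\sqrt m/12}$ consecutive sweeps following the first.*

In these sweeps $\|x^{k+1}-x^k\|\ge2$, so the step-length test does not stop the method for any tolerance up to $2$.

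We will make CBOA run an $n$-bit counter. The counter cannot be stored at rest, because a point at rest is the sign vector of a cell, and there are only polynomially many cells. We therefore keep copying it from one *layer* of units to the next.

Each bit is held by two almost opposite vectors. Their small discrepancies form the digits of one number, whose leading digit tells the next unit whether to turn on. A clock selects the active layer, and the gain from decrementing the counter keeps the clock moving.

Throughout, $R=12n$, $\epsilon=R^{-2}$, $K=2^{n+3}$, and $k(t)\in\{0,\dots,R-1\}$ is the residue of $t$ modulo $R$.

### 4.1 The Counter and Its Layers

The counter has bits $b_0,\dots,b_{n-1}$, initially all $1$, and a borrow $q$, initially $1$. Round $t\ge0$, with $k=k(t)$, reads the pair $(q,b)$, where $b=b_k$ if $k<n$ and $b=0$ otherwise. It determines $b^*,q^*\in\{0,1\}$ from

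$$b-q=b^*-2q^*. \tag{2}$$

It writes $b^*$ in place of $b_k$ if $k<n$, and hands on the borrow $q^*$. When $k=R-1$ we put $q^*=1$ instead. Thus every $R$ rounds subtract one from the counter. For $0\le t<T:=(2^n-1)R$, every round with $k\ge n$ reads $(0,0)$.

Layers are indexed by $t$ modulo $2R$. Layer $t$ contains the following units, arranged in *slots*.

* *Control units* $(t;q,b)$ occupy slot $0$. There are four if $k(t)<n$, and only $(t;0,0)$ otherwise. Each has the outputs $b^*,q^*$ defined above.
* *Storage units* $(t;j,y,\sigma)$ have a lane $0\le j<n$, a value $y\in\{0,1\}$ and a sign $\sigma=\pm1$. The slot is $4j+2y+1$ for $\sigma=1$, and $4j+2y+2$ for $\sigma=-1$.

Let $S_t$ consist of the control unit of the pair read in round $t$, together with the $2n$ units $(t;j,b_j,\pm1)$, where the $b_j$ are the bits after round $t$. The set $S_{-1}$ consists of $(-1;0,0)$ and the units $(-1;j,1,\pm1)$.

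**Couplings.** Put

$$g_{j,y}=\sqrt{1+y2^j}\ \ (j<n),\qquad g_{j,y}=0\ \ (j\ge n),\qquad E_k(q)=-q2^k-k/R .$$

For a storage unit $e=(t;j,y,\sigma)$ in slot $i$, let $p=\lfloor(t-j)/R\rfloor$ and

$$\nu_e=(t-pR)(4n+1)+i,\qquad \eta_e=\epsilon\,4^{-n-\nu_e},\qquad u_e=\sigma(g_{j,y}+\eta_e)\,\mathbf e_{p\bmod2},$$

where $\mathbf e_0,\mathbf e_1$ are the coordinate vectors of $\mathbb R^2$. The quantities $\nu_e$, $\eta_e$ and $u_e$ depend on $t$ only modulo $2R$, and $1\le\nu_e=O(n^2)$. We call $\sigma g_{j,y}$ the *charge* of $e$ and $\eta_e$ its *tag*. Control units have $u_e=0$.

The coupling of two distinct units is

$$J(e,f)=\langle u_e,u_f\rangle+J'(e,f).$$

Here $J'$ is symmetric, and vanishes except between a control unit $c=(t;q,b)$, with $k=k(t)$, and its *partners*. These are as follows.

(a) A control unit of layer $t-1$ has $J'=E_k(q)$ if it hands on the borrow $q$, and $J'=-K$ otherwise.

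(b) A unit $(t-1;k,y,\sigma)$ has $J'=-K$ if $y\ne b$. If $y=b$, it has $J'=g_{k,b}^2$ for $\sigma=1$ and $J'=0$ for $\sigma=-1$.

(c) A unit $(t;k,y,\sigma)$ has $J'=-K$ if $y\ne b^*$. If $y=b^*$, it has $J'=0$ for $\sigma=1$ and $J'=g_{k,b^*}^2$ for $\sigma=-1$.

Partners of types (b) and (c) exist only for $k<n$.

**Thresholds.** Each unit has an *opening threshold* $\alpha$ and a *closing threshold* $\beta$. For the control unit $c$ above,

$$\alpha_c=E_k(q)+g_{k,b}^2-\epsilon,\qquad \beta_c=E_{k(t+1)}(q^*)+g_{k,b^*}^2+\epsilon .$$

For a storage unit $e=(t;j,y,\sigma)$, write $e^-=(t-1;j,y,\sigma)$ and set

$$\alpha_e=\begin{cases}-\epsilon,&j=k(t),\\ \|u_e\|\,\eta_{e^-}/2,&j\ne k(t),\end{cases}\qquad\beta_e=\epsilon .$$

All values of $g^2$ that occur lie in $[0,2^n]$, and all values of $E$ that occur lie in $[-2^n-1,0]$.

### 4.2 An Idealized Round

The *field* of a unit $e$ is $\sum J(e,f)$, taken over the units $f\ne e$ that are on. The *ideal round* $t$ goes through the slots $i=0,\dots,4n$. In each slot it first visits the units of layer $t$, using their opening thresholds. It then visits the units of layer $t-1$, using their closing thresholds. A visited unit is set on if its field exceeds the threshold, and off otherwise.

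**Lemma 4.2.** *Let $\mu=\frac16\min_e\eta_e$.*

*(i) For $0\le t<T$, if exactly the units of $S_{t-1}$ are on before the ideal round $t$, then exactly those of $S_t$ are on after it. At every visit, the field differs from the threshold by at least $\mu$.*

*(ii) For $-1\le t<T$, we have $\sum_{e\in S_t}(\alpha_e-\beta_e)\ge1/(2R)$.*

*Proof.* (i) Let $k=k(t)$, and let $c=(t;q,b)$ be the control unit in $S_t$. We show by induction that once slot $i$ is finished, the units that are on are those of $S_t$ in slots up to $i$ and those of $S_{t-1}$ in later slots.

*Slot $0$.* Control units of the same layer are not coupled. By (a) and (b), the field of $c$ is $\alpha_c+\epsilon$, so $c$ turns on. Any other control unit of layer $t$ has the wrong borrow or the wrong bit. Its field is at most $2^n-K$, so it stays off. By (a) and (c), a control unit $c'$ of layer $t-1$ has field at most $\beta_{c'}-\epsilon$, so it is set off. For the rest of the round, $c$ is the only control unit that is on.

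*Storage slots.* Suppose lane $j$ is being processed. Every other lane has exactly two units on. They lie in the same layer and on the same axis, and their charges cancel.

In layers $t-1$ and $t$, the index $p$ takes at most two values, and these are consecutive. Hence units of these layers on the same axis have the same $p$. Among them, $\nu$ increases strictly in the lexicographic order of (layer, slot). The tags on one axis therefore sum to less than $\epsilon4^{-n}/3$.

In both cases below, the net charge seen by a visited unit on its axis has absolute value at most $2^{n/2}$. Ignoring all tags thus changes its field by at most

$$(2\cdot2^{n/2}+1)\,\epsilon4^{-n}/3<\epsilon/2 .$$

*Case $j\ne k$.* The units $e=(t;j,y,\sigma)$ and $e^-$ lie on the same axis, and neither is a partner of $c$. When $e$ is visited, lane $j$ has one unit of each sign on, both with value $b_j$. All charges cancel, and the field of $e$ equals

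$$\|u_e\|\,\sigma\sum_f\sigma_f\eta_f,$$

where $f$ ranges over the units on this axis that are on.

Every such $f\ne e^-$ has $\nu_f>\nu_{e^-}$, so together these units contribute less than $\eta_{e^-}/3$ to the sum in absolute value. The field is therefore at least $\frac23\|u_e\|\eta_{e^-}$ if $e^-$ is on, and at most $\frac13\|u_e\|\eta_{e^-}$ if it is off. Since $\|u_e\|\ge1$, the unit $e$ copies the state of $e^-$ with margin at least $\mu$.

When $e^-$ is visited next, the charges of the other units that are on again cancel. Its field is below $\epsilon/2$, so it is set off.

*Case $j=k$.* The units of this lane in layers $t-1$ and $t$ now lie on different axes. A unit with $y\ne b$ in layer $t-1$, or with $y\ne b^*$ in layer $t$, has field at most $2^n+1-K$ and stays off. Without tags, the remaining four units have the following fields when visited.

| Unit | From charges | From $c$ |
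|---|---|---|
| $(t;k,b^*,+1)$ | $0$ | $0$ |
| $(t;k,b^*,-1)$ | $-g_{k,b^*}^2$ | $g_{k,b^*}^2$ |
| $(t-1;k,b,+1)$ | $-g_{k,b}^2$ | $g_{k,b}^2$ |
| $(t-1;k,b,-1)$ | $0$ | $0$ |

Each true field is thus within $\epsilon/2$ of zero. The first two units have threshold $-\epsilon$ and turn on. The last two have threshold $\epsilon$ and turn off.

(ii) Let $c=(t;q,b)$ be the control unit in $S_t$, and let $k=k(t)$. If $k<R-1$, then (2) gives

$$\alpha_c-\beta_c+2\epsilon=2^k(b-b^*-q+2q^*)+1/R=1/R .$$

If $k=R-1$, the left side equals $-(R-1)/R+1=1/R$ as well. Each of the $2n$ storage units has $\alpha_e-\beta_e\ge-2\epsilon$. The sum is therefore at least $1/R-(4n+2)/R^2\ge1/(2R)$. □

### 4.3 Realizing the Couplings in Fixed Dimension

**Lemma 4.3.** *For every $\Lambda\ge1$ there are vectors $w_e\in\mathbb R^{14}$, of norm $O(\Lambda+K)$, such that*

$$|\langle w_e,w_f\rangle-J(e,f)|\le8K^2/\Lambda^2$$

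*whenever $e\ne f$ lie in the same layer or in consecutive layers.*

*Proof.* The first two coordinates of $w_e$ are $u_e$. Index an orthonormal basis of the other twelve coordinates by $(\mathbb Z/3)\times\{0,1\}^2$. For a control unit $c=(t;q,b)$, let $\mathbf f_c$ be the basis vector with index $(t\bmod3,q,b)$. This is well defined because $3$ divides $2R$.

Give $w_c$ the *large* component $\Lambda\mathbf f_c$. Give each partner $e$ of $c$ the *small* component $J'(c,e)\mathbf f_c/\Lambda$.

Distinct control units in three consecutive layers have distinct basis vectors. In particular, large components of $e$ and $f$ are orthogonal. The small components of a unit in layer $t$ come from control units in layers $t$ and $t+1$. Among layers $t-1,t,t+1$, each of them therefore meets only the large component for which it was created. These products give exactly $J'(e,f)$.

Finally, each unit has at most eight small components, each of size at most $K/\Lambda$. Their products give the error term. □

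Fix $\Lambda$ so large that replacing $J(e,f)$ by $\langle w_e,w_f\rangle$ changes each field in Lemma 4.2 by less than $\mu/3$.

### 4.4 The Clock

Let

$$C_t=\big(\cos(\pi t/R),\ \sin(\pi t/R)\big),\qquad D_j=C_j-C_{j-1}.$$

Introduce *clock units* $j=1,\dots,R$. The clock *shows* $t$ if unit $j$ is on exactly when $(t-j)\bmod2R<R$. Passing from $t-1$ to $t$ toggles the single unit $j\equiv t\pmod R$. Since $D_{j+R}=-D_j$, the clock showing $t$ satisfies

$$C_0+\sum_jz_jD_j=C_t .$$

Put $L=1+\max_e\sum_f|\langle w_e,w_f\rangle|$. For each unit $e$ of layer $t$, choose an affine function $\ell_e$ on $\mathbb R^2$, with gradient $\gamma_e$, such that

$$\ell_e(C_t)=-\alpha_e,\qquad\ell_e(C_{t+1})=-\beta_e,\qquad \ell_e\le-L\ \text{ at all other points } C_{t'}. \tag{3}$$

This is possible because $C_tC_{t+1}$ is an edge of a regular polygon. First match the two prescribed values. Then subtract a large multiple of an affine function that vanishes on this edge and is positive at all other vertices.

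For large $\Gamma$, define a network in $\mathbb R^{16}$ by

$$v_e=(w_e,\gamma_e/\Gamma),\qquad\tau_e=-\ell_e(C_0),$$

$$v_j=(0,\Gamma D_j),\qquad\tau_j=-\Gamma^2\langle D_j,C_0+D_j/2\rangle .$$

Suppose the clock shows $t$. A layer unit then has input

$$\phi_e=\sum_{f\ne e}\langle w_e,w_f\rangle z_f+\ell_e(C_t)+O(\Gamma^{-2}). \tag{4}$$

For a clock unit, put $\zeta_j=2z_j-1$, so that a visit toggles the unit when $\zeta_j\phi_j<0$. Direct substitution gives

$$\zeta_j\phi_j=\Gamma^2\Big(\zeta_j\langle D_j,C_t\rangle-\tfrac12\|D_j\|^2\Big)+\zeta_j\sum_ez_e\langle\gamma_e,D_j\rangle. \tag{5}$$

With $\theta=\pi/(2R)$ we have $\|D_j\|=2\sin\theta$ and

$$\langle D_j,C_t\rangle=2\sin\theta\,\sin\big((2t-2j+1)\theta\big).$$

This inner product has the sign $\zeta_j$. The bracket in (5) therefore vanishes if $j\equiv t$ or $j\equiv t+1\pmod R$. For every other $j$ it is at least $2\sin\theta\,(\sin3\theta-\sin\theta)>0$.

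Fix $\Gamma$ so large that the error in (4) is below $\mu/3$, and that (5) exceeds $1$ whenever its bracket is positive.

**Lemma 4.4.** *Suppose the clock shows $t$.*

*(i) A visit leaves clock unit $j$ unchanged if $j\not\equiv t,t+1\pmod R$.*

*(ii) If $-1\le t<T$ and the layer units that are on are exactly those of $S_t$, then a visit to clock unit $j\equiv t+1\pmod R$ advances the clock to $t+1$.*

*Proof.* Part (i) follows from the choice of $\Gamma$. In part (ii), $-\zeta_jD_j=C_{t+1}-C_t$. By (3), (5) and Lemma 4.2(ii),

$$-\zeta_j\phi_j=\sum_{e\in S_t}\big(\ell_e(C_{t+1})-\ell_e(C_t)\big)=\sum_{e\in S_t}(\alpha_e-\beta_e)\ge\frac1{2R}. \qquad\square$$

### 4.5 The Cyclic Order

A unit must be opened in one round and closed slightly later in the next. A fixed cyclic order achieves this if a round is slightly shorter than a sweep.

*Proof of Theorem 4.1.* Divide the units into $R$ groups, indexed modulo $R$. Clock unit $j$ comes first in group $-j$. A unit of layer $t$ and slot $i$ belongs to group $2i-t$. The remaining order within groups is arbitrary. A sweep visits groups $0,\dots,R-1$ in turn.

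Number the successive group visits $0,1,2,\dots$. Let round $t$ consist of the visits $t(R-1)+o$, with offsets $o=0,\dots,R-2$. The group visited at offset $o$ is $o-t$ modulo $R$. Hence round $t$ has the following structure.

* It begins with the clock unit $j\equiv t\pmod R$. Its other clock units satisfy $j\equiv t-o\not\equiv t,t+1$.
* It visits slot $i$ of layer $t$ at offset $2i$, and slot $i$ of layer $t-1$ at offset $2i+1\le8n+1\le R-2$. It visits no unit twice.

Start with the clock showing $-1$ and exactly the layer units of $S_{-1}$ on. We claim that each round $0\le t<T$ ends with the clock showing $t$ and exactly the layer units of $S_t$ on.

By induction and Lemma 4.4, the first visit of round $t$ advances the clock to $t$, and the clock stays there for the rest of the round. By (3) and (4), units outside layers $t-1$ and $t$ have input below $-1/2$, so they remain off.

The units of layers $t-1$ and $t$ are visited in the order of the ideal round. By (3), (4) and Lemma 4.3, each input differs by less than $2\mu/3$ from the ideal field minus the appropriate threshold. Lemma 4.2(i) now proves the claim. It also shows, together with the estimates above, that every input met has absolute value at least $\mu/3$.

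The $T$ rounds fill

$$T(R-1)/R=(2^n-1)(R-1)\ge2^n$$

sweeps. Each of these sweeps contains the beginning of a round, and so toggles a clock unit.

Apply Lemma 2.1(ii) with $\delta=\mu/3$. This gives an instance of rank at most $18$ on which CBOA from $0$ reproduces these sweeps after its first one, up to a global sign. There are $96n^2$ storage units, $30n$ control units, $12n$ clock units and two anchors. Thus $m=96n^2+42n+2<144n^2$.

It remains to bound the size of the data. We have $\mu\ge2^{-O(n^2)}$. The quantities $\Lambda$, $L$, $\|\gamma_e\|$, $\Gamma$, $H$ and $M$ can be chosen, in this order, to be at most $2^{O(n^2)}$. Every step of the run except the very first has $|\psi_i|\ge2^{-O(n^2)}$, and the first step only selects the global sign. Multiplying all vectors by a sufficiently large $2^{O(n^2)}$ and rounding to integers therefore preserves the run. □

The phenomenon does not depend on the blocks being scalar, or on exact relations among the data.

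**Corollary 4.5.** *Let $n$ and $m$ be as in Theorem 4.1, and let $n_1,\dots,n_m\ge1$ be arbitrary. There is a nonempty open set of data $A_i\in\mathbb R^{18\times n_i}$ on which CBOA started at $0$ satisfies $\|x^{k+1}-x^k\|>1$ for $k=1,\dots,2^n$.*

*Proof.* Take $A_i=[a_i,0,\dots,0]$. Apart from the initial choice of global sign, every block subproblem of the run has a unique maximizer, namely $(\pm1,0,\dots,0)$ with the sign found in Theorem 4.1. The set of maximizers of a jointly continuous function over a fixed compact set is upper semicontinuous in the parameters. By induction over the finitely many steps, the iterates for nearby data stay arbitrarily close to those of this run or of its negative. □

## 5 Summary

Table 1 collects the bounds on the work needed to reach a block-wise optimal point.

*Table 1: Scalar blocks and rank at most $r$. The upper bounds hold for every start in $\{-1,0,1\}^m$. Each lower bound holds for infinitely many $m$.*

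| Algorithm | Upper bound | Lower bound |
|---|---|---|
| GBOA | $28m^{r+2}$ steps | $(m/(4r))^{r-1}$ steps, from a suitable start |
| RBOA | $28m^{r+3}$ expected steps | $(m/(4r))^{r-1}$ steps, from a suitable start |
| CBOA | none polynomial in $m$ for $r\ge18$ | $2^{\sqrt m/12}$ sweeps from $x^0=0$, for $r\ge18$ |

**Conclusions.** With scalar blocks, fixed rank turns the sublinear guarantees for greedy and randomized BOA into strongly polynomial bounds for exact termination, with exponent $r+O(1)$. The cyclic method admits no such bound once $r\ge18$, although reshuffling the order in every sweep restores one in expectation. We do not know the smallest rank in which CBOA is superpolynomial, whether the exponent $\sqrt m$ can be increased, or whether the SDP-based starting point avoids this behavior.
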